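\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hth}{\hat{\theta}}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of consistency for stepwise estimation in high-dimensional vine copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vine copulas have many parameters, which are usually fitted one tree at a time.
Gauss and Nagler showed that the resulting estimating equations have a consistent solution when the number $p_n$ of parameters diverges, with rate $\sqrt{\ln p_n/n}$ in a weighted maximum norm.
Their proof uses a mixed-entropy maximal inequality and the Poincar\'e--Miranda theorem.
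We give a short proof that uses neither and keeps the same growth conditions and rate.
The score is controlled uniformly by halving a cube once and applying the Cauchy--Schwarz inequality.
The solution is found by running the stepwise maximization inside a small box.
The same uniform bound gives asymptotic normality.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A copula separates the dependence in a random vector from its margins.
Vine copulas build this dependence from bivariate pieces arranged on a sequence of trees \cite{Joe96,Bedford02}.
A full vine on $d$ variables has $d(d-1)/2$ pieces, so joint likelihood maximization soon becomes impractical.
The standard alternative is the stepwise estimator of \cite{Aas09}, which fits each piece while holding the earlier trees fixed.

For fixed $d$, the large-sample theory of this estimator is given in \cite{Haff13}.
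Consistency can then be proved by induction over finitely many edges, as in the recent time series extension \cite{NgTao26}.
Gauss and Nagler \cite{GN25} allow the number of parameters to diverge.
Their main result \cite[Theorem~1]{GN25} is consistency in a weighted maximum norm, and they build asymptotic normality on it.
Their general theory of estimating equations \cite{GN24} has a consistency proof without covering arguments, but it needs a definiteness condition that some Gaussian C-vines violate \cite[supplement]{GN25}.

The proof in \cite{GN25} shows that the empirical score points inward on every face of a box around the target.
This takes a truncation lemma, Bernstein's inequality, covering numbers in two norms, and the mixed-entropy inequality \cite[Theorem~2.14.21]{vdVW23}, which rests on generic chaining.
The Poincar\'e--Miranda theorem, an equivalent of Brouwer's fixed point theorem, then supplies a root.

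Our contribution is a proof that needs none of these tools.
From \cite{GN25} we keep the box, the inward-pointing condition, and the splitting of the score into its value at the target and an increment.
Three observations replace the rest.
\begin{enumerate}
\item The majorant $1+z+z^2$ of $e^z$ on $(-\infty,1]$ is positive on all of $\R$.
Large observations can therefore be excluded without creating a bias term (Lemma~\ref{lem:one}).
\item A cube in $\R^k$ is the union of $2^k$ cubes of half its size.
As a result, the largest exponential moment $K$ of the rescaled oscillation over a subcube satisfies $K\le 2^k\sqrt{bK}$, where $b$ is the bound for a single increment.
Hence $K\le 4^kb$, which is the maximal inequality we need (Lemma~\ref{lem:cube}).
\item Each block of the score is a gradient.
If the score points inward, then stepwise maximization over the box cannot end on a face, so it produces a root.
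\end{enumerate}

These observations have classical relatives.
The first is a form of the truncation in \cite{FukNagaev71}, and a positive quadratic plays a similar role in \cite{Catoni12}.
Inequalities like Lemma~\ref{lem:cube} are known and are proved by chaining in \cite{Baraud10,GolubevSpokoiny09,Spokoiny12}, so only the short proof is our contribution.
It takes one step of Kolmogorov's dyadic scheme and absorbs the remainder, as in the net bound for the spectral norm \cite[Lemma~4.4.1]{Vershynin18}.
The third is a stepwise version of the local maximum argument of \cite{Cramer46}, which is used with a diverging number of parameters in \cite{FanPeng04}.

Section~\ref{sec:background} recalls the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} comments on their scope.
The proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Copulas}

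Let $X\in\R^d$ have continuous marginal distribution functions $F_1,\dots,F_d$.
Its copula is the distribution of $U=(F_1(X_1),\dots,F_d(X_d))$.
We write $P$ for this distribution.
For independent copies $U_1,\dots,U_n$ of $U$, put $Pf=\E[f(U)]$ and $\Pn f=n^{-1}\sum_{i=1}^nf(U_i)$.

\subsection{Regular Vines and Vine Copulas}

A regular vine is a sequence of trees with edge sets $E_1,\dots,E_{d-1}$.
The first tree has nodes $1,\dots,d$.
Tree $t+1$ has node set $E_t$ and may join two of these nodes only if they meet as edges of tree $t$.
Each edge $e$ determines two variables $a_e,b_e$ and a conditioning set $D_e$, and carries a bivariate copula density $c_e$ with parameter vector $\theta_e$.
The log-density of the vine copula is $\sum_e\ell_e$, where
\[
\ell_e(u;\theta_{<t},\theta_e)=\ln c_e\bigl(u_{a_e|D_e},u_{b_e|D_e};u_{D_e},\theta_e\bigr),\qquad e\in E_t.
\]
The conditional distribution values $u_{a_e|D_e}$ and $u_{b_e|D_e}$ are computed from $u$ and the parameters $\theta_{<t}$ of the earlier trees; see \cite{Czado19}.
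We use only the fact that $\ell_e$ involves no parameters other than $\theta_{<t}$ and $\theta_e$.
In particular, the vine need not be simplified, and $\theta_e$ may have any length.

\section{Theoretical Results on Stepwise Estimation}\label{sec:results}

\subsection{Known Margins}

Collect the parameters in $\theta\in\R^{p_n}$, with $p_n\ge2$, and the edge scores in $\phi(u;\theta)=(\nabla_{\theta_e}\ell_e)_e\in\R^{p_n}$.
We write $\phi_j(\theta)$ for the $j$-th entry, viewed as a function of $u$.
The estimating equation is
\begin{equation}\label{eq:est}
\Pn\phi(\theta)=0,
\end{equation}
and the target $\theta^*$ satisfies $P\phi(\theta^*)=0$.
All these objects may change with $n$.

Let $B=\prod_eB_e$ be a compact box of parameters.
A \emph{stepwise maximizer over $B$} is a point $\hth$ obtained by choosing, for $t=1,2,\dots$ in turn,
\[
\hth_e\in\operatorname*{arg\,max}_{\theta_e\in B_e}\ \Pn\ell_e(\hth_{<t},\theta_e),\qquad e\in E_t.
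\]
Such a point exists because each criterion is continuous in $\theta_e$.
Estimators are understood to be measurable selections.

\subsubsection{Consistency}

Put $r_n=\sqrt{\ln p_n/n}$.
Let $\alpha_j=\alpha_{j,n}$ be weights that are bounded below by a constant $a>0$, and define
\[
\|\Delta\|_\alpha=\max_{1\le j\le p_n}\frac{|\Delta_j|}{\alpha_j},\qquad
B(C)=\{\theta:\|\theta-\theta^*\|_\alpha\le Cr_n\}.
\]
Let $\partial_jB(C)$ be the two faces of $B(C)$ on which $|\theta_j-\theta_j^*|=Cr_n\alpha_j$.
The parameter sets $\Theta_n$ contain $B(C_n)$ for some $C_n\to\infty$, and $\phi$ is differentiable in $\theta$ on $\Theta_n$.
Suppose that each $\phi_j$ depends on at most $k_n\le p_n$ coordinates of $\theta$, and set
\[
L_n=k_n+\ln p_n,\qquad
H_j(u;\theta)=\sum_{l=1}^{p_n}\frac{\alpha_l}{\alpha_j}\left|\frac{\partial\phi_j(u;\theta)}{\partial\theta_l}\right|.
\]
The following assumptions are those of \cite{GN25}, with $r_n$, $k_n$ and the radius in (A3) taken as they are used in the proofs there.
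\begin{enumerate}
\item[(A1)] $\sigma_n^2:=\max_jP\phi_j(\theta^*)^2\le\sigma^2$ for a constant $\sigma>0$.
\item[(A2)] $\Pr\bigl(\|\phi(U;\theta^*)\|_\infty>\sigma_n/(2r_n)\bigr)=o(1/n)$.
\item[(A3)] There is $c>0$ such that, for arbitrarily large constants $C$,
\begin{equation}\label{eq:A3}
\limsup_{n\to\infty}\ \max_j\sup_{\theta\in\partial_jB(C)}\frac{P\phi_j(\theta)}{\theta_j-\theta_j^*}\le-c.
\end{equation}
\item[(A4)] For some positive $M_n=o(\sqrt{n/L_n})$ and $D_n=o(n/L_n)$,
\[
\max_j\sup_{\theta\in\Theta_n}\E[H_j(U;\theta)^2]\le M_n^2,\qquad
\Pr\Bigl(\max_j\sup_{\theta\in\Theta_n}H_j(U;\theta)>D_n\Bigr)=o(1/n).
\]
\end{enumerate}

\begin{theorem}[Consistency]\label{thm:cons}
Assume (A1)--(A4).
Then, with probability tending to one, \eqref{eq:est} has a solution $\hth\in\Theta_n$, and it can be chosen so that
\[
\|\hth-\theta^*\|_\alpha=O_p\left(\sqrt{\frac{\ln p_n}{n}}\right).
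\]
More precisely, fix $\tau\ge3$ and let $C\ge2\tau\sigma/(ac)$ satisfy \eqref{eq:A3}.
With probability at least $1-4p_n^{2-\tau}-o(1)$, every stepwise maximizer over $B(C)$ lies in the interior of $B(C)$ and solves \eqref{eq:est}.
This second assertion needs \eqref{eq:A3} only for the chosen $C$, which may depend on $n$ as long as $C\le C_n$.
\end{theorem}

The first assertion is \cite[Theorem~1]{GN25}.
The second adds that the root is a local maximizer at every step, and that one fixed $C$ suffices when $p_n\to\infty$.

The radius in (A3) needs a comment.
In \cite{GN25}, condition \eqref{eq:A3} is displayed with $C=C_n$.
The proof there applies it to large constants $C$, and the FGM example lets $C_n$ diverge arbitrarily slowly.
The next proposition shows that our (A3) covers the slowly diverging version, and that a single prescribed sequence $C_n$ would not be enough.
It is not used in the proofs of the theorems.

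\begin{proposition}\label{prop:radius}
\begin{enumerate}
\item[(i)] Suppose that every sequence $C_n'\to\infty$ with $C_n'\le C_n$ satisfies \eqref{eq:A3} for some $c>0$. Then (A3) holds.
\item[(ii)] There is a vine model that satisfies (A1), (A2), (A4), and \eqref{eq:A3} with $C=C_n$, but in which, for every constant $C$, the probability that \eqref{eq:est} has a solution in $B(C)$ tends to zero.
\end{enumerate}
\end{proposition}

If \eqref{eq:A3} is known only for $C=C_n$, Theorem~\ref{thm:cons} still gives a solution in $B(C_n)\subseteq\Theta_n$ with probability tending to one.

\subsubsection{Asymptotic Normality}

Let $I(\theta)$ be the covariance matrix of $\phi(U;\theta)$, and let $J(\theta)=\nabla_\theta P\phi(\theta)$, which is assumed to exist on $\Theta_n$.
Put $\tilde r_n=r_n\sqrt{p_n}\max_j\alpha_j$ and let $A_n\in\R^{q\times p_n}$ with $q$ fixed.
We write $\|\cdot\|$ for the Euclidean and spectral norms.
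The two further assumptions of \cite{GN25} are as follows.
\begin{enumerate}
\item[(A5)] For distinct $\theta,\theta'$ within Euclidean distance $C_n\tilde r_n$ of $\theta^*$, put $R(\theta,\theta')=\|A_n[\phi(U;\theta)-\phi(U;\theta')]\|/\|\theta-\theta'\|$.
For some positive $\tilde M_n=o(1/(\tilde r_n\sqrt{p_n}))$ and $\tilde D_n=o(\sqrt n/(\tilde r_np_n))$,
\begin{gather*}
\sup_{\theta,\theta'}\E[R(\theta,\theta')^2]\le\tilde M_n^2,\qquad
\Pr\Bigl(\sup_{\theta,\theta'}R(\theta,\theta')>\tilde D_n\Bigr)=o(1/n),\\
\sup_{\theta\in B(C_n)}\|A_n[J(\theta)-J(\theta^*)]\|=o\bigl(1/(\sqrt n\,\tilde r_n)\bigr).
\end{gather*}
\item[(A6)] $\E\bigl[\|A_n\phi(U;\theta^*)\|^4\bigr]=o(n)$.
\end{enumerate}

\begin{theorem}[Asymptotic normality]\label{thm:norm}
Assume (A1)--(A6) and $A_nI(\theta^*)A_n^\top\to\Sigma$.
Then any solution $\hth$ with the rate in Theorem~\ref{thm:cons} satisfies
\[
\sqrt n\,A_nJ(\theta^*)(\hth-\theta^*)\to_d\mathcal N(0,\Sigma).
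\]
\end{theorem}

This is \cite[Theorem~2]{GN25}.
Its proof there needs a second entropy calculation, on Euclidean balls.
Here the lemma for cubes applies again without change.

\subsection{Parametric Margins and General Estimating Equations}

Parametric margins add one stage before the first tree, in which the marginal log-likelihoods are maximized.
Its scores are again gradients.
Both theorems and their proofs therefore apply with $X$ in place of $U$ and with the marginal parameters included in $\theta$.

It is remarked in \cite{GN25} that consistency also holds for estimating functions with no stepwise or gradient structure.
Our proof uses this structure only in its last step, after the sign condition \eqref{eq:inward} has been established.
For a general $\phi$, one can finish as in \cite{GN25} with the Poincar\'e--Miranda theorem \cite{Kulpa97}.
It states that a continuous map from a compact box in $\R^p$ to $\R^p$ has a zero if, for every $j$, its $j$-th entry is positive on the lower and negative on the upper face in direction $j$.
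The proof of Theorem~\ref{thm:norm} needs no change.

\section{Discussion}\label{sec:discussion}

Consistency of the stepwise estimator follows from the inequalities of Markov and Cauchy--Schwarz, together with the existence of a maximum on a compact box.
The halving argument is what preserves the growth conditions.
Approximating the box by a single grid would require a mesh of order $1/D_n$, and a union bound would then replace $k_n$ by $k_n\ln D_n$ in (A4).
Lemma~\ref{lem:cube} costs only a factor $4^{k_n}$ and so avoids this loss.

We have not revisited the results for rank-based margins \cite[Theorems~3 and~4]{GN25}.
They need further assumptions and a separate comparison of the scores at the estimated and the true margins.
Our argument also does not make (A3) and (A4) easier to check for a given vine.

\appendix

\section{Proofs of the Main Results}\label{sec:proofs}

The two lemmas used below are stated and proved in \ref{sec:lemmas}.

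\subsection{Proof of Theorem~\ref{thm:cons}}

Take $n$ so large that $C\le C_n$.
Let $G$ be the set of $u$ with
\[
\|\phi(u;\theta^*)\|_\infty\le\frac{\sigma_n}{2r_n}
\qquad\text{and}\qquad
\max_j\sup_{\theta\in\Theta_n}H_j(u;\theta)\le D_n.
\]
By (A2) and (A4), the event $\Omega=\{U_1,\dots,U_n\in G\}$ has probability $1-o(1)$.

\paragraph{The score at the center}
Fix $j$.
The functions $g=\pm r_n\phi_j(\theta^*)/\sigma_n$ satisfy $g\le1$ on $G$ and $nPg^2\le\ln p_n$.
Lemma~\ref{lem:one} and Markov's inequality give
\begin{equation}\label{eq:center}
\Pr\bigl(\Omega\cap\{|(\Pn-P)\phi_j(\theta^*)|>\tau\sigma_nr_n\}\bigr)\le2p_n^{1-\tau}.
\end{equation}
If $\sigma_n=0$, this bound is trivial.

\paragraph{The increments}
Write the $k\le k_n$ coordinates on which $\phi_j$ depends as $\theta_l(x)=\theta_l^*+Cr_n\alpha_lx_l$, with $x\in[-1,1]^k$.
Put $f_x=\phi_j(\theta(x))/(Cr_n\alpha_j)$.
The gradient of $f_x$ in $x$ has $\ell_1$-norm $H_j(\,\cdot\,;\theta(x))$, so
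\[
|f_x(u)-f_y(u)|\le\|x-y\|_\infty\int_0^1H_j\bigl(u;\theta(y+s(x-y))\bigr)\,ds.
\]
The integral is at most $D_n$ on $G$.
Its second moment is at most $M_n^2$, by (A4) and the Cauchy--Schwarz inequality.
Put $\varepsilon_n=M_n\sqrt{L_n/n}+D_nL_n/n$, which tends to zero by (A4).
Since $4e^{1-\tau}<1$, Lemma~\ref{lem:cube} with $L=L_n$ gives
\begin{equation}\label{eq:incr}
\Pr\Bigl(\Omega\cap\Bigl\{\sup_x|(\Pn-P)(f_x-f_0)|>\tau\varepsilon_n\Bigr\}\Bigr)
\le2\cdot4^{k_n}e^{(1-\tau)L_n}\le2p_n^{1-\tau}.
\end{equation}

Sum \eqref{eq:center} and \eqref{eq:incr} over $j$.
With probability at least $\Pr(\Omega)-4p_n^{2-\tau}$,
\[
\max_j\sup_{\theta\in B(C)}\frac{|(\Pn-P)\phi_j(\theta)|}{Cr_n\alpha_j}
\le\frac{\tau\sigma}{aC}+\tau\varepsilon_n\le\frac c2+o(1).
\]
On this event and for large $n$, \eqref{eq:A3} implies
\begin{equation}\label{eq:inward}
\frac{\Pn\phi_j(\theta)}{\theta_j-\theta_j^*}<0
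\qquad\text{for all $j$ and all $\theta\in\partial_jB(C)$.}
\end{equation}

\paragraph{The root}
Suppose that \eqref{eq:inward} holds, and let $\hth$ be a stepwise maximizer over $B(C)$.
If coordinate $j$ belongs to the edge $e\in E_t$, then $\Pn\phi_j(\hth)$ is the derivative in $\theta_j$ of $\Pn\ell_e(\hth_{<t},\cdot\,)$ at its maximizer $\hth_e$.
If $\hth$ were in $\partial_jB(C)$, then by \eqref{eq:inward} a small move of $\hth_j$ toward $\theta_j^*$ would increase this criterion.
So $\hth_j$ is interior to its interval, and therefore $\Pn\phi_j(\hth)=0$.
This holds for every $j$, which proves the second assertion.

When $p_n\to\infty$, the first assertion follows by taking $\tau=3$ and one constant $C$ from (A3).
For an arbitrary sequence $p_n\ge2$, take a solution in $B(C_n)$ that minimizes $\|\theta-\theta^*\|_\alpha$, and note that $4p_n^{2-\tau}\le2^{4-\tau}$ can be made arbitrarily small.
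\qed

\subsection{Proof of Theorem~\ref{thm:norm}}

Fix a constant $C$ and parametrize $B(C)$ by $\theta_l(x)=\theta_l^*+Cr_n\alpha_lx_l$, with $x\in[-1,1]^{p_n}$.
Then $\|\theta(x)-\theta(y)\|\le C\tilde r_n\|x-y\|_\infty$.
Let $f_x$ be one of the $q$ entries of $A_n\phi(\theta(x))$, and let $G$ now be the set on which $\sup R\le\tilde D_n$.
By (A5), $\Pr(\Omega)\to1$, and Lemma~\ref{lem:cube} applies for large $n$ with
\[
k=L=p_n,\qquad M=C\tilde r_n\tilde M_n=o(p_n^{-1/2}),\qquad D=C\tilde r_n\tilde D_n=o(\sqrt n/p_n).
\]
For each $\tau\ge3$, the threshold in \eqref{eq:tail} is $o(n^{-1/2})$ and the probability is at most $8e^{1-\tau}$.
Hence
\[
\sup_{\theta\in B(C)}\bigl\|(\Pn-P)A_n[\phi(\theta)-\phi(\theta^*)]\bigr\|=o_p(n^{-1/2}).
\]
The mean value inequality and the last part of (A5) give
\[
\sup_{\theta\in B(C)}\bigl\|A_n[P\phi(\theta)-J(\theta^*)(\theta-\theta^*)]\bigr\|
\le C\tilde r_n\sup_{\theta\in B(C)}\|A_n[J(\theta)-J(\theta^*)]\|=o(n^{-1/2}).
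\]
Since $\limsup_n\Pr(\hth\notin B(C))\to0$ as $C\to\infty$, we may insert $\theta=\hth$ in both bounds.
Using $\Pn\phi(\hth)=0$, we obtain
\[
\sqrt n\,A_nJ(\theta^*)(\hth-\theta^*)=-\sum_{i=1}^nn^{-1/2}A_n\phi(U_i;\theta^*)+o_p(1).
\]
The summands are independent and centered, and their covariance matrices add up to $A_nI(\theta^*)A_n^\top\to\Sigma$.
By (A6), the sum of their fourth moments tends to zero.
Lyapunov's central limit theorem completes the proof.
\qed

\subsection{Proof of Proposition~\ref{prop:radius}}

(i) Let $\kappa_n(C)$ be the expression under the $\limsup$ in \eqref{eq:A3}.
If (A3) fails, then for every $m$ there is a constant $K_m\ge m$ with $\limsup_n\kappa_n(K_m)>-1/m$.
Choose $n_1<n_2<\cdots$ with $K_m\le C_{n_m}$ and $\kappa_{n_m}(K_m)>-1/m$.
Replacing each $C_{n_m}$ by $K_m$ gives a divergent sequence $C_n'\le C_n$ that violates \eqref{eq:A3} for every $c>0$.

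(ii) Take a D-vine on $n+1$ variables, truncated after the first tree, with $p_n=n$ and $\alpha_j=1$.
Put $C_n=\ln n$, $\rho=C_nr_n$ and $\Theta_n=[-\rho,\rho]^n$.
Give edge $j$ the FGM density $1+g(\theta_j)Z_j$, where
\[
Z_j=(1-2u_j)(1-2u_{j+1}),\qquad g(s)=s^3/\rho^2+s/n.
\]
This is a copula density for large $n$, because $|g|\le2\rho\to0$ on $[-\rho,\rho]$.
Let $\theta^*=0$ be the true parameter, so that $PZ_j=0$ and $PZ_j^2=1/9$.
The score is
\[
\phi_j(\theta)=\frac{g'(\theta_j)Z_j}{1+g(\theta_j)Z_j}
=g'(\theta_j)\left(Z_j-\frac{g(\theta_j)Z_j^2}{1+g(\theta_j)Z_j}\right).
\]
We have $\sigma_n=1/(3n)$ and $|\phi_j(0)|\le3\sigma_n$, so (A1) and (A2) hold.
Also $k_n=1$ and $H_j=O(1/\rho)=o(\sqrt{n/\ln n})$ uniformly, so (A4) holds.
At $\theta_j=\pm\rho$ we have $g(\theta_j)/\theta_j\to1$ and $g'(\theta_j)\to3$.
Thus \eqref{eq:A3} holds with $C=C_n$ and $c=1/3$.

Now fix a constant $C$.
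Since $g'>0$, a solution $\theta\in B(C)$ of \eqref{eq:est} forces, for large $n$,
\[
|\Pn Z_1|\le2|g(\theta_1)|\le2r_n\bigl(C^3/C_n^2+C/n\bigr)=o(n^{-1/2}).
\]
By the central limit theorem, the probability of this event tends to zero.
\qed

\section{Lemmas}\label{sec:lemmas}

In this section, $G$ is any measurable set, $\Omega=\{U_1,\dots,U_n\in G\}$, and $S(g)=n(\Pn-P)g$.

\begin{lemma}\label{lem:one}
If $Pg^2<\infty$ and $g\le1$ on $G$, then $\E\bigl[\ind_\Omega\,e^{S(g)}\bigr]\le e^{nPg^2}$.
\end{lemma}

\begin{proof}
The polynomial $1+z+z^2$ is at least $e^z$ for $z\le1$ and is positive for all $z$.
Hence $\ind_Ge^g\le1+g+g^2$ everywhere, and $P(\ind_Ge^g)\le\exp(Pg+Pg^2)$.
Multiply by $e^{-Pg}$ and take the $n$-th power.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $M,D>0$, and let $f_x$, $x\in[-1,1]^k$, be measurable functions such that, for all $x,y$,
\[
|f_x-f_y|\le D\|x-y\|_\infty\ \text{ on }G,\qquad P(f_x-f_y)^2\le M^2\|x-y\|_\infty^2.
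\]
Then, for $0<\lambda\le1/D$,
\begin{equation}\label{eq:mgf}
\E\Bigl[\ind_\Omega\exp\Bigl(\lambda\sup_xS(f_x-f_0)\Bigr)\Bigr]\le4^ke^{n\lambda^2M^2}.
\end{equation}
Consequently, for all $L,\tau>0$,
\begin{equation}\label{eq:tail}
\Pr\Bigl(\Omega\cap\Bigl\{\sup_x|(\Pn-P)(f_x-f_0)|>\tau\bigl(M\sqrt{L/n}+DL/n\bigr)\Bigr\}\Bigr)\le2\cdot4^ke^{(1-\tau)L}.
\end{equation}
\end{lemma}

\begin{proof}
For a cube $Q=z+[-h,h]^k\subseteq[-1,1]^k$ with $h>0$, define
\[
W(Q)=\ind_\Omega\exp\Bigl(\frac\lambda h\sup_{x\in Q}S(f_x-f_z)\Bigr),\qquad K=\sup_Q\E[W(Q)].
\]
On $\Omega$, the map $x\mapsto S(f_x-f_z)$ is Lipschitz with constant $n(D+M)$.
So $W(Q)$ is measurable and $K\le e^{\lambda n(D+M)}<\infty$.

Split $Q$ into $2^k$ cubes $Q_i=z_i+[-h/2,h/2]^k$, and put $g_i=\lambda(f_{z_i}-f_z)/(h/2)$.
Since $\|z_i-z\|_\infty=h/2$, we have $g_i\le1$ on $G$ and $Pg_i^2\le\lambda^2M^2$.
For $x\in Q_i$,
\[
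\frac\lambda hS(f_x-f_z)=\frac12S(g_i)+\frac12\cdot\frac{\lambda}{h/2}S(f_x-f_{z_i}).
\]
Therefore
\[
W(Q)\le\sum_{i=1}^{2^k}\bigl(\ind_\Omega\,e^{S(g_i)}\bigr)^{1/2}\,W(Q_i)^{1/2}.
\]
Take expectations, apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:one}, and take the supremum over $Q$.
This gives $K\le2^k\bigl(e^{n\lambda^2M^2}K\bigr)^{1/2}$.
As $K$ is finite, $K\le4^ke^{n\lambda^2M^2}$, and the case $Q=[-1,1]^k$ is \eqref{eq:mgf}.

For \eqref{eq:tail}, choose $\lambda=1/(M\sqrt{n/L}+D)$.
Then $n\lambda^2M^2\le L$ and $n\lambda(M\sqrt{L/n}+DL/n)=L$.
Apply \eqref{eq:mgf} and Markov's inequality to the families $(f_x)$ and $(-f_x)$.
\end{proof}

\end{document}
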